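\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtcolorbox{ShadedBox}{colback=black!12,colframe=black!12,arc=0pt}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\A}{\mathcal A}
\newcommand{\Alin}{\mathcal A_{\mathrm{lin}}}
\newcommand{\D}{\mathcal D}
\newcommand{\Est}{\mathcal E}
\newcommand{\Obs}{\mathcal Z}
\newcommand{\Lin}{\mathbf{Lin}_q(d)}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\RCV}{\mathfrak R_{\mathrm{CV}}}
\newcommand{\Rstar}{\mathfrak R^\star}
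\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\NB}{NB}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Var}{Var}

\title[Cross-Validating Linear Functions]{Cross-Validating Linear Functions:\\
Exact Minimax Risk and the Number of Folds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cross-validation (CV) can be much less accurate than a fresh validation set of
the same size. We ask whether a better estimator could avoid this loss, and
answer the question for noiseless learning of linear functions on $\F_q^d$ from
$n$ samples with an arbitrary input distribution.

We prove:

1. For the learner that returns a random consistent function, the worst-case
mean-squared error of leave-one-out CV is
\[
(1+o(1))\Big(1-\frac1q\Big)\frac{(d/n)^{3/2}}{\sqrt{2\pi(n-d)}}
\qquad\text{as } d\to\infty \text{ and } n-d\to\infty .
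\]

2. No risk estimator, paired with any empirical risk minimizer, improves on this
value, even in the leading constant. In particular, a minimax rate of $O(1/n)$
is attainable if and only if $d=O(n^{2/3})$.

3. For $d\le n/2$ and every $k$, the worst-case error of $k$-fold CV has order
\[
\frac{d^2}{n^2}\,\min\Big\{1,\ \frac{\sqrt d}{k}+\frac1{\sqrt d}\Big\}.
\]
With $k<n$ folds, the optimal constant is attained exactly when $k/d\to\infty$.

Thus leave-one-out loses a factor of order $\sqrt d$ against fresh data, and all
of that loss is information-theoretic.
\end{abstract}

\maketitle

\section{Introduction}

Cross-validation estimates the risk of a hypothesis from the sample on which the
hypothesis was trained. When the estimate is poor, there are two possible
explanations. The procedure may use the sample badly, for instance through a bad
choice of the number of folds. Or the sample may not contain the required
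information. Only the first problem can be repaired.

Nachum, Urbanke and Weinberger \cite{NUW25} introduced the minimax
cross-validation risk of an algorithm, and studied two contrasting empirical
risk minimizers (ERMs): the majority rule and a randomized learner of linear
functions over a finite field. They analyzed the second under uniform inputs. We
determine its minimax risk over all input distributions, and we find how much of
that risk is due to each of the two explanations.

\subsection{Setup and Notation}

Let $\Lin$ be the class of linear maps $\F_q^d\to\F_q$. A \emph{realizable}
distribution $\D$ is the law of $(x,f(x))$, where $f\in\Lin$ and $x$ has an
arbitrary law $\mu$ on $\F_q^d$. All suprema over $\D$ range over realizable
distributions. The risk of $h$ is $L(h)=\mu\{x:h(x)\ne f(x)\}$, and the sample
is $S^n\sim\D^n$. We assume throughout that $n\ge2$ and $1\le d\le n$.

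An ERM is any rule, possibly randomized, that returns a member of $\Lin$
consistent with its training set. The algorithm $\Alin$ returns a uniformly
random such member, using independent randomness in each run. Its learning curve
is $\bar L_t=\E[L(\Alin(S^t))]$.

For $k\ge2$ dividing $n$, split the sample into $k$ folds of size $m=n/k$. The
estimate $\widehat L^{(k)}$ is the fraction of sample points that are
misclassified by the hypothesis trained without their fold. Leave-one-out is the
case $k=n$. Following \cite{NUW25}, put
\[
\MSE^{(k)}(\A,\D)=\E\big[(\widehat L^{(k)}-L(\A(S^n)))^2\big],
\qquad
\RCV(\A)=\min_{k\mid n}\ \sup_\D\ \MSE^{(k)}(\A,\D).
\]
When its arguments are omitted, $\MSE^{(k)}$ refers to $\Alin$.

An \emph{estimator} $\Est$ is any function of the sample, the learner's
randomness, and independent randomness of its own. It may be designed for the
particular learner, and it sees the learned hypothesis. Our benchmark is
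\[
\Rstar=\inf_{\A\text{ ERM}}\ \inf_{\Est}\ \sup_\D\
\E\big[(\Est-L(\A(S^n)))^2\big].
\]
Clearly $\Rstar\le\RCV(\A)$ for every ERM. Finally, set
\begin{equation}\label{eq:params}
\theta=1-\frac1q,\qquad p=\frac dn,\qquad V=\frac{d(n-d)}n,\qquad
M=\frac{\theta p^2}{\sqrt{2\pi V}}\quad(\text{for }d<n).
\end{equation}
Note that $V\to\infty$ exactly when both $d$ and $n-d$ tend to infinity. The
constants $c>0$ and $V_0$, and those hidden in $O$, $\Omega$ and $\Theta$, are
absolute. In particular they do not depend on $q$. The value of $c$ may change
from line to line.

\subsection{Background and Motivation}

For uniform inputs and $n-m\ge d$, the error of CV for $\Alin$ is exponentially
small: it is $O(q^{-(n-m-d+1)})$ by \cite[Theorem 4.8]{NUW25}. The same theorem
shows that CV fails when $n-m<d\le n$. This might suggest that linear functions
are hard to validate only when the dimension is close to the sample size. A
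distribution-free guarantee, however, must cover every $\mu$.

\begin{ShadedBox}
\begin{question}\label{q1}
How accurately does leave-one-out estimate the risk of $\Alin$ when the input
distribution is arbitrary?
\end{question}
\end{ShadedBox}

The analysis of the majority rule gives $\RCV(\A)=\Omega(\sqrt{k^*}/n)$ for ERMs
under label noise, where $k^*$ is the minimizing number of folds
\cite{NUW25,NUW26}. This is compatible with the rate $1/n$ if $k^*$ stays
bounded. It also places no restriction on estimators other than CV.

\begin{ShadedBox}
\begin{question}\label{q2}
For linear functions, can the worst-case error be reduced by changing the
estimator, the ERM, or both?
\end{question}
\end{ShadedBox}

Leave-one-out requires $n$ runs of the learner, so one would like to know how
many of these runs are needed.

\begin{ShadedBox}
\begin{question}\label{q3}
How many folds are needed to attain the optimal rate, and how many to attain the
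optimal constant?
\end{question}
\end{ShadedBox}

\subsection{Our Contributions}

We summarize the answers in turn.

\smallskip\noindent\textbf{Question~\ref{q1}.}
In Section~\ref{sec:loo} we show that, for every distribution, the mean-squared
error of leave-one-out equals its \emph{bias} $\bar L_{n-1}-\bar L_n$ up to an
additive $4p^2/V$. The bias enters to the first power. We then bound the slope
of the learning curve sharply, which gives $\MSE^{(n)}\le M+5p^2/V$.

\smallskip\noindent\textbf{Question~\ref{q2}.}
In Section~\ref{sec:lower} we prove a matching lower bound for all ERMs and all
estimators. As $V\to\infty$,
\[
\Rstar\sim\RCV(\Alin)\sim M .
\]
For $1\ll d\ll n$ this is asymptotic to $\theta d^{3/2}/(\sqrt{2\pi}\,n^2)$,
whereas $n$ fresh validation points give an error of at most $d/n^2$. For
$d=n/2$ the minimax error has order $n^{-1/2}$, although there is no label noise
and there are twice as many samples as parameters.

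\smallskip\noindent\textbf{Question~\ref{q3}.}
In Section~\ref{sec:folds} we determine the order of the worst-case error for
all $k$, $q$ and $d\le n$. For $d\le n/2$ there are two thresholds. Up to
$\sqrt d$ folds, CV is no better in order than reporting zero. From $d$ folds
on, it has the optimal rate. We also characterize the choices of $k$ that attain
the optimal constant.

\smallskip\noindent\textbf{On the role of linear functions as a test case.}
For the majority rule with random labels, leave-one-out has error of order
$n^{-1/2}$, and three folds reduce it to order $1/n$ \cite{NUW25}. For linear
functions with $d=n/2$, its worst-case error again has order $n^{-1/2}$, but now
no estimator does better. Together, the two examples show that the same rate can
arise from either of the two explanations above.

\section{Preliminaries on Spans and Missing Mass}

Every ERM is correct on the span of its training inputs. We therefore track the
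probability of falling outside that span. Let $x_1,x_2,\dots$ be i.i.d.\ with
law $\mu$, the first $n$ being the inputs of $S^n$, and let
$X_t=(x_1,\dots,x_t)$.

\begin{definition}[Missing Mass]
For a collection $T$ of vectors, let $R(T)=1-\mu(\spn T)$. Write $R_t=R(X_t)$
and
\[
r_t=\E R_t,\qquad s_t=\E R_t^2,\qquad
\beta_t=r_{t-1}-r_t,\qquad \gamma_t=s_{t-1}-s_t .
\]
For $i\le n$, let $T_i$ consist of the inputs outside the fold containing $i$,
and put
\[
C^{(k)}=\frac1n\,\#\{i\le n: x_i\notin\spn T_i\}.
\]
\end{definition}

\begin{definition}[Parallel Vectors]
Vectors $x,x'$ are \emph{parallel over} $T$ if their images in $\F_q^d/\spn T$
are nonzero multiples of each other.
\end{definition}

This relation is symmetric, and it is equivalent to
$x'\in\spn(T,x)\setminus\spn T$. Consequently
\begin{equation}\label{eq:parallel}
\Prob(x_{t+1},x_{t+2}\text{ are parallel over }X_t)=\beta_{t+1}\le s_t .
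\end{equation}
The next lemma removes the learner's randomness from the problem.

\begin{lemma}[Reduction to Missing Mass]\label{lem:reduction}
For $\Alin$ we have $\bar L_t=\theta r_t$,
$\E[\widehat L^{(k)}\mid S^n]=\theta C^{(k)}$, and
\begin{equation}\label{eq:reduction}
\MSE^{(k)}=\theta^2\,\E(C^{(k)}-R_n)^2
+\theta(1-\theta)\Big(\beta_{n+1}+\frac{r_{n-m}+(m-1)\beta_{n-m+1}}n\Big).
\end{equation}
\end{lemma}

\begin{proof}
If $h$ is trained on inputs $T$, then $g=h-f$ is uniform among the linear maps
vanishing on $T$. For $x\notin\spn T$, the value $g(x)$ is uniform on $\F_q$.
Two such values vanish together if the points are parallel over $T$, and are
independent otherwise. Hence the error indicator at $x$ has mean
$\theta\mathbf 1\{x\notin\spn T\}$. The covariance of the indicators at $x$ and
$x'$ is $\theta(1-\theta)$ if these points are parallel over $T$, and zero
otherwise.

Given $S^n$, the variables $\widehat L^{(k)}$ and $L(\Alin(S^n))$ are thus
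independent with means $\theta C^{(k)}$ and $\theta R_n$. By
\eqref{eq:parallel}, their expected conditional variances are
\[
\theta(1-\theta)\,\frac{k\,[m r_{n-m}+m(m-1)\beta_{n-m+1}]}{n^2}
\qquad\text{and}\qquad \theta(1-\theta)\beta_{n+1}.
\]
Adding the expected squared difference of the means gives \eqref{eq:reduction}.
\end{proof}

\section{Prior Work}

The algorithm $\Alin$ and the criterion $\RCV$ are taken from \cite{NUW25}.
Earlier, Gastpar, Nachum, Shafer and Weinberger \cite{GNSW23} used linear
functions over finite fields, together with the rank distribution of random
matrices, to show that learnability can preclude accurate risk estimation in
overparameterized settings. Our lower bounds are in the same spirit. They apply
to $d\le n$, including the range $d\ll n$ where the class is easy to learn, and
they identify the exact asymptotic error.

Upper bounds for leave-one-out in terms of stability go back to Rogers and
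Wagner \cite{RW78} and Devroye and Wagner \cite{DW79}. The version closest to
our setting is due to Chatterjee, Diaconis and Holmes
\cite[Theorem 1.1]{CDH25}. In our notation it implies
$\E(C^{(n)}-R_n)^2\le2\beta_n+4\beta_{n-1}+2r_{n-1}/n$. Their counting argument
for convex hulls carries over to spans and bounds this by $O(d/n)$. We replace
the inequality by an identity and find the extremal size of $\beta_n$. See
\cite{FKRTT26} for a general treatment of estimating the probability of a
sample-dependent event.

If $\mu$ is supported on a basis, then $R_n$ is the classical missing mass and
$C^{(n)}$ is the Good--Turing estimator \cite{Goo53}. Our second-moment
computation follows the pattern of Robbins' computation for that case
\cite{Rob68}. The worst-case error of Good--Turing has order $1/n$
\cite{RTS17}, and the estimator was recently shown to be minimax to first order
\cite{MM26}. On $d$ symbols its error is $O(d/n^2)$ \cite[Lemma 2.3]{CDH25}, so
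the extra factor $\sqrt d$ in our problem is caused by linear dependencies
between distinct inputs.

The exponent $3/2$ has a precedent in work of Feldman and Vondr\'ak
\cite{FV15}. For a submodular function from the hypercube to $[0,1]$ with
derivatives at most $\varepsilon$, they bound the sum of the mean squared second
derivatives by $\widetilde O(\sqrt\varepsilon)$. For the rank function of a
fixed list of vectors in dimension $d$, this rescales to
$\widetilde O(d^{3/2})$, and their extremal example is a uniform matroid. They
do not consider risk estimation. Our slope bound uses a different argument,
which applies to i.i.d.\ sampling, loses no logarithms, and gives the sharp
constant.

To our knowledge, neither the minimax error for linear functions nor its
dependence on the number of folds has been determined before.

\section{Results}

\subsection{Leave-One-Out and the Slope of the Learning Curve}\label{sec:loo}

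The first step is to understand how abruptly the missing mass can fall. For
$u\in(0,1)$, let $\tau_u=\min\{t\ge0:R_t\le u\}$. Since $R_t$ is nonincreasing,
\begin{equation}\label{eq:layer}
r_t=\int_0^1\Prob(\tau_u>t)\,du,\qquad s_t=\int_0^1 2u\,\Prob(\tau_u>t)\,du .
\end{equation}
The same formulas with $\Prob(\tau_u=t)$ give $\beta_t$ and $\gamma_t$. Let
$\NB(j,a)$ be the law of the time of the $j$th success in independent trials
with success probability $a$, where $\NB(0,a)$ is the point mass at zero.

\begin{lemma}[Mixture Representation]\label{lem:mixture}
For every $\mu$ and $u$, the law of $\tau_u$ is a mixture of the laws $\NB(j,a)$
with $0\le j\le d$ and $u\le a\le1$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:mixture}.
\end{proof}

This reduces an optimization over all distributions on $\F_q^d$ to an
optimization over two numbers.

\begin{lemma}[Regularity of the Learning Curve]\label{lem:curve}
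The following hold for every $\mu$.

\smallskip\noindent\textbf{(A)} For $t\ge0$,
\[
r_t\le\frac d{t+1},\qquad s_t\le\frac{d(d+1)}{(t+1)(t+2)} .
\]

\noindent\textbf{(B)} For $t>d$, with $p_t=d/t$ and $V_t=d(t-d)/t$,
\[
\beta_t\le\frac{p_t^2}{\sqrt{2\pi V_t}}+\frac{p_t^2}{V_t},\qquad
\gamma_t\le\frac{p_t^3}{\sqrt{2\pi V_t}}+\frac{4p_t^3}{V_t} .
\]

\noindent\textbf{(C)} For $t\ge d$ and $u\in(0,1)$,
\[
|\Prob(\tau_u=t+1)-\Prob(\tau_u=t)|\le\frac{2d}{t(t+1-d)} .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:curve}.
\end{proof}

\begin{theorem}[MSE of Leave-One-Out]\label{thm:loo}
Let $d<n$. For every realizable $\D$,
\[
\big|\MSE^{(n)}-(\bar L_{n-1}-\bar L_n)\big|\le\frac{4p^2}V
\qquad\text{and}\qquad
\MSE^{(n)}\le M+\frac{5p^2}V .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:loo}.
\end{proof}

The remainder $p^2/V$ is $O(V^{-1/2})M$. At the scale of the worst case, the
learning curve therefore determines the error of leave-one-out for each
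individual distribution.

\subsection{A Matching Lower Bound for All Estimators}\label{sec:lower}

We begin with an informal account of the hard instance. Let an input be uniform
on an unknown subspace of dimension close to $d$ with probability $p$, and zero
otherwise. The number of informative points is then about $d\pm\sqrt V$. With
probability of order $V^{-1/2}$, it is within a constant of the unknown
dimension. On this event the sample may leave it unclear whether the risk is $0$
or $\theta p$, which costs order $p^2/\sqrt V$ in mean-squared error.

Suppose now that the informative points satisfy $\nu$ independent linear
relations. Under a nearly flat prior on the dimension, the posterior probability
of nonzero risk is about $q^{-\nu}$. The fraction of informative points that
occur in no relation is also about $q^{-\nu}$, and these are the points counted
by $C^{(n)}$. So leave-one-out approximates the posterior mean of the risk,
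which suggests that even its constant is optimal. The next theorem confirms
this.

\begin{theorem}[Sharp Lower Bound]\label{thm:lower}
Let $V\ge V_0$. For every ERM $\A$ and every estimator $\Est$,
\[
\sup_\D\ \E\big[(\Est-L(\A(S^n)))^2\big]\ge\big(1-O(V^{-1/4})\big)M .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

In this instance the large errors are rare. Splitting the space into blocks
gives a tradeoff between the size of the error and its probability.

\begin{theorem}[Lower Bound in Probability]\label{thm:blocks}
For every integer $1\le j\le d$, every ERM $\A$ and every estimator $\Est$,
there is a realizable $\D$ with
\[
\Prob\Big(|\Est-L(\A(S^n))|\ge\frac j{8n}\Big)\ge
c\,\min\Big\{1,\frac d{j^{3/2}}\Big\}.
\]
For $j=d$, the right-hand side can be replaced by $c/\sqrt{1+V}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:blocks}.
\end{proof}

Thus every estimator errs by $\Omega(d^{2/3}/n)$ with constant probability on
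some distribution. For comparison, any ERM has risk at most $R_n$, so $n$ fresh
validation points have mean-squared error at most $r_n/n\le d/n^2$ and typical
error $O(\sqrt d/n)$.

\begin{corollary}[Minimax Risk]\label{cor:minimax}
For $V\ge V_0$, each of $\Rstar$, $\RCV(\Alin)$ and $\sup_\D\MSE^{(n)}$ equals
\[
\big(1+O(V^{-1/4})\big)\Big(1-\frac1q\Big)\frac{(d/n)^{3/2}}{\sqrt{2\pi(n-d)}} .
\]
For all $1\le d\le n$, each of them is $\Theta(p^2/\sqrt{1+V})$. In particular,
some ERM for $\Lin$ has $\RCV(\A)=O(1/n)$ if and only if $d=O(n^{2/3})$.
\end{corollary}

\begin{proof}
The three quantities are listed in nondecreasing order, so the first claim
follows from Theorems~\ref{thm:loo} and~\ref{thm:lower}. For the second, the
lower bound is Theorem~\ref{thm:blocks} with $j=d$. The upper bound is trivial
for $d=n$, and follows from Theorem~\ref{thm:loo} for $d<n$, where $V\ge1/2$.
Finally, $p^2/\sqrt{1+V}$ is always $\Omega(d^{3/2}/n^2)$, and it has exactly
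this order for $d\le n/2$.
\end{proof}

The lower bounds remain valid if noisy distributions are admitted in the
supremum. They do rely on the learner fitting the whole sample: a rule that
trains on one half and validates on the other estimates its own risk with
mean-squared error $O(d/n^2)$.

\subsection{The Number of Folds}\label{sec:folds}

Put $\lambda=(m-1)p$. In the hard instance, $\lambda$ is the expected number of
other informative points in the fold of a given point.

\begin{theorem}[Worst-Case MSE of $k$-Fold CV]\label{thm:folds}
Let $k\ge2$ divide $n$.

\smallskip\noindent\textbf{(A) Rate.} For all $1\le d\le n$,
\[
\sup_\D\MSE^{(k)}=\Theta\Big(p^2\min\Big\{1,\frac{1+d/k}{\sqrt{1+V}}\Big\}\Big).
\]

\noindent\textbf{(B) Constant.} For $V\ge V_0$,
\[
1-O(V^{-1/4})+c\min\{\lambda^2,\lambda,\sqrt V\}
\ \le\ \frac{\sup_\D\MSE^{(k)}}M\ \le\
1+O\big(V^{-1/2}+\sqrt\lambda+\lambda\big).
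\]
Hence, along any sequence with $V\to\infty$, we have
$\sup_\D\MSE^{(k)}\sim\Rstar$ if and only if $\lambda\to0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:folds}.
\end{proof}

For $k<n$ we have $d/(2k)\le\lambda\le d/k$, so the last condition reads
$k/d\to\infty$. For $d\le n/2$, part (A) gives three regimes:
\[
\sup_\D\MSE^{(k)}=
\begin{cases}
\Theta(d^2/n^2), & k\le\sqrt d,\\[2pt]
\Theta\big(d^{5/2}/(kn^2)\big), & \sqrt d\le k\le d,\\[2pt]
\Theta(d^{3/2}/n^2), & k\ge d.
\end{cases}
\]
The first rate is also achieved by the constant estimate zero, whose error is at
most $s_n$. Both thresholds depend on the dimension alone. When $d/n$ tends to a
limit in $(0,1)$, leave-one-out is the only choice that attains the minimax
constant, since even folds of size two keep $\lambda$ bounded away from zero.

\section{Conclusion}

For noiseless linear functions, we found the minimax cross-validation risk with
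its leading constant and showed that no other estimator or ERM improves on it.
For $d\le n/2$, the worst-case error of $k$-fold CV consists of an unavoidable
part of order $d^{3/2}/n^2$ and a part caused by removing whole folds. The
second part becomes negligible once $k\gg d$.

Two questions remain open. At constant confidence and for $d\le n/2$, our results
place the optimal absolute error between the orders $d^{2/3}/n$ and
$d^{3/4}/n$, and we do not know the correct exponent. Also, our upper bounds use
realizability. It would be interesting to know whether some choice of $k$
remains minimax for linear functions under label noise.

\appendix

\section{Leave-One-Out}

\subsection{Technical Lemma}

Write $b(j;t,a)=\Prob(\Bin(t,a)=j)$. We use the beta integrals
\begin{equation}\label{eq:beta}
\int_0^1 b(j;t,u)\,du=\frac1{t+1},\qquad
\int_0^1 2u\,b(j;t,u)\,du=\frac{2(j+1)}{(t+1)(t+2)}\qquad(0\le j\le t)
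\end{equation}
and the following standard estimates.

\begin{lemma}[Binomial Masses]\label{lem:bin}
Let $0<j<t$ be integers and $v=j(t-j)/t$. Then
\begin{gather}
e^{-1/(12v)}\le\sqrt{2\pi v}\;b(j;t,j/t)\le1,\label{eq:stirling}\\
b(j+i;t,j/t)\ge(1-i^2/v)\,b(j;t,j/t)\qquad\text{for all integers }i.
\label{eq:flat}
\end{gather}
Moreover, for all $0\le j\le t$ and $a\in[0,1]$,
\begin{equation}\label{eq:mode}
|j-ta|\,b(j;t,a)\le1 .
\end{equation}
\end{lemma}

\begin{proof}
By \cite{Rob55}, $i!=\sqrt{2\pi i}\,(i/e)^ie^{\delta_i}$ with
$1/(12i+1)<\delta_i<1/(12i)$. Since $1/j+1/(t-j)=1/v$, this gives
\eqref{eq:stirling}.

For \eqref{eq:flat}, we may assume $i\ge1$ by exchanging successes and failures,
and $i^2\le v$ since otherwise there is nothing to prove. For $0\le l<i$,
\[
\frac{b(j+l+1;t,j/t)}{b(j+l;t,j/t)}=\frac{1-l/(t-j)}{1+(l+1)/j}
\ge1-\frac{l+1}v\ge0 .
\]
The product of these ratios is at least $1-i(i+1)/(2v)\ge1-i^2/v$.

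For \eqref{eq:mode}, take a mode $j^*$ with $|j^*-ta|\le1$. There are
$|j-j^*|+1\ge|j-ta|$ integers between $j$ and $j^*$, and by unimodality each has
mass at least $b(j;t,a)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mixture}}\label{app:mixture}

\begin{proof}
Let $\{0\}=U_0\subset\dots\subset U_j$ be the distinct values of $\spn X_t$ up
to time $\tau_u$. Then $j\le d$, and $a_i:=R(U_i)>u$ for $i<j$. The probability
of visiting this chain with holding times $t_0,\dots,t_{j-1}\ge1$ is
\[
\prod_{i<j}(1-a_i)^{t_i-1}\mu(U_{i+1}\setminus U_i).
\]
Given the chain, $\tau_u$ is therefore a sum of $j$ independent geometric
variables with success probabilities $a_i$. If $j=0$ we are done.

Otherwise, let $\xi_0,\dots,\xi_{j-1}$ be independent standard exponential
variables. A geometric variable with success probability $a_i$ has the mixed
Poisson law $1+\Poi(\xi_i(1/a_i-1))$. By the classical gamma--Dirichlet
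decomposition, $\Gamma=\sum_i\xi_i$ is independent of the vector
$(\xi_i/\Gamma)_i$. Define $a$ by
\[
\frac1a=\sum_{i<j}\frac{\xi_i}\Gamma\cdot\frac1{a_i}.
\]
Then $a\in[u,1]$ is independent of $\Gamma$, and $\tau_u$ has the law
$j+\Poi(\Gamma(1/a-1))$. For fixed $a$, this is the law obtained when all the
$a_i$ equal $a$, namely $\NB(j,a)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:curve}}\label{app:curve}

\begin{proof}
\textbf{(A)} Lemma~\ref{lem:mixture} gives
$\Prob(\tau_u>t)\le\sum_{j<d}b(j;t,u)$. Integrate using \eqref{eq:layer} and
\eqref{eq:beta}.

\smallskip\noindent\textbf{(B)} The mass of $\NB(j,a)$ at $t\ge1$ is
$g_t(j,a)=(j/t)\,b(j;t,a)$. For $1\le j\le d<t$ it is largest at $a=j/t$, so
\eqref{eq:stirling} gives
\[
g_t(j,a)\le\sqrt{\frac j{2\pi t(t-j)}}\le\sqrt{\frac d{2\pi t(t-d)}}
=\frac{p_t}{\sqrt{2\pi V_t}} .
\]
If $a\ge u>p_t$, then $j\le d<tu$, and hence
$b(j;t,a)\le b(j;t,u)\le b(d;t,u)$. By Lemma~\ref{lem:mixture},
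\[
\Prob(\tau_u=t)\le
\begin{cases}
p_t/\sqrt{2\pi V_t}, & u\le p_t,\\
p_t\,b(d;t,u), & u>p_t.
\end{cases}
\]
Integrating the first case against $du$ and $2u\,du$ gives the two main terms.
By \eqref{eq:beta}, the second case contributes at most $p_t^2/d$ and
$4p_t^3/d$, respectively. Finally, $V_t\le d$.

\smallskip\noindent\textbf{(C)} For $1\le j\le d\le t$ we have
$g_{t+1}(j,a)=g_t(j,a)\,t(1-a)/(t+1-j)$. Hence, by \eqref{eq:mode},
\[
|g_{t+1}(j,a)-g_t(j,a)|=\frac{j\,|j-1-ta|\,b(j;t,a)}{t(t+1-j)}
\le\frac{2d}{t(t+1-d)} .
\]
For $j=0$ the difference is zero. Average over the mixture.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loo}}\label{app:loo}

\begin{proof}
The points $x_{n-1}$ and $x_n$ are both counted by $C^{(n)}$ exactly when both
lie outside $\spn X_{n-2}$ and they are not parallel over $X_{n-2}$. By
exchangeability and \eqref{eq:parallel},
\[
\E\big[(C^{(n)})^2\big]
=\frac{r_{n-1}}n+\Big(1-\frac1n\Big)(s_{n-2}-\beta_{n-1}).
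\]
In the same way,
\[
\E[C^{(n)}R_n]=\Prob(x_n\notin\spn X_{n-1},\ x_{n+1}\notin\spn X_n)
=s_{n-1}-\beta_n .
\]
Expanding the square gives the exact identity
\begin{equation}\label{eq:identity}
\E(C^{(n)}-R_n)^2=\beta_n+\frac{r_{n-2}-s_{n-2}}n
+\big[(\beta_n-\beta_{n-1})-(\gamma_n-\gamma_{n-1})\big].
\end{equation}

Let $\varepsilon=d/((n-1)(n-d))\le2p^2/V$. By Lemma~\ref{lem:curve}(A), the
middle term of \eqref{eq:identity} lies in $[0,\varepsilon]$. The bracket equals
\[
\int_0^1(1-2u)\big(\Prob(\tau_u=n)-\Prob(\tau_u=n-1)\big)\,du .
\]
By Lemma~\ref{lem:curve}(C), its absolute value is at most
$2\varepsilon\int_0^1|1-2u|\,du=\varepsilon$. Parts (C) and (A) also give
$|\beta_{n+1}-\beta_n|\le2\varepsilon$ and $r_{n-1}/n\le\varepsilon$.
Substituting into \eqref{eq:reduction} with $m=1$,
\[
|\MSE^{(n)}-\theta\beta_n|\le2\theta^2\varepsilon+3\theta(1-\theta)\varepsilon
\le2\varepsilon\le\frac{4p^2}V .
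\]
Since $\theta\beta_n=\bar L_{n-1}-\bar L_n$, this is the first claim. The second
follows from Lemma~\ref{lem:curve}(B).
\end{proof}

\section{Lower Bounds for All Estimators}

\subsection{Setup and Notation}\label{app:setup}

We draw $\D$ at random. First choose a dimension $\ell$ from a prior specified
below. Then choose a uniformly random $\ell$-dimensional subspace
$W\subseteq\F_q^d$ and an independent uniform $f\in\Lin$. Each input is
\emph{active} with probability $p$, in which case it is uniform on $W$.
Otherwise it is zero.

Let $\Obs$ consist of the sample, the activity indicators, and the randomness
used to compute $h=\A(S^n)$. Revealing the indicators can only help the
estimator. Let $N$ be the number of active inputs, $U$ their span,
$\rho=\dim U$ and $\nu=N-\rho$.

\begin{lemma}[Posterior Law]\label{lem:posterior}
For any ERM, the risk $L=L(h)$ takes only the values $0$ and $\theta p$, and
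\begin{equation}\label{eq:success}
\Prob(L=0\mid\Obs,\ell)=q^{\rho-\ell}.
\end{equation}
As a function of $\ell$, the likelihood of $\Obs$ is proportional to
$\Lambda_\ell=q^{-\ell\nu}\prod_{i=0}^{\rho-1}(1-q^{i-\ell})$. For $\ell\ge1$,
\begin{equation}\label{eq:shift}
(1-q^{\rho-\ell})\Lambda_\ell=q^{-\nu}(1-q^{-\ell})\Lambda_{\ell-1}.
\end{equation}
\end{lemma}

\begin{proof}
Given $\Obs$ and $W$, the target $f$ is uniform among the consistent linear
maps, and $h$ is a fixed one of them. So $h-f$ is uniform among the linear maps
vanishing on $U$. It vanishes on $W$ with probability $q^{\rho-\ell}$, and
otherwise it is nonzero on a fraction $\theta$ of $W$.

Given $\ell$ and the activity indicators, a particular sequence of active inputs
has probability
\[
q^{-\ell N}\,\Prob(W\supseteq U\mid \ell)
=q^{-\ell N}\prod_{i=0}^{\rho-1}\frac{q^\ell-q^i}{q^d-q^i}.
\]
This is proportional to $\Lambda_\ell$, and both vanish for $\ell<\rho$. The law
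of the labels given the inputs does not depend on $\ell$. Finally, both sides of
\eqref{eq:shift} equal $q^{-\ell\nu}\prod_{i=0}^{\rho}(1-q^{i-\ell})$.
\end{proof}

We will also use that $j\le\ell$ uniform vectors in $W$ are linearly independent
with probability
\begin{equation}\label{eq:independent}
\prod_{i=0}^{j-1}(1-q^{i-\ell})\ge\max\{1/4,\ 1-q^{j-\ell}\}.
\end{equation}
The first bound holds because $\prod_{i\ge1}(1-2^{-i})>1/4$, and the second is a
union bound.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $w=\lceil V^{3/8}\rceil$ and $z=1-V^{-1/4}$. Choose $V_0\ge16$ so large that
$2w\le\sqrt V/2$ for all $V\ge V_0$, and recall that $V\le\min\{d,n-d\}$. Give
$\ell\in\{d-w,\dots,d\}$ prior probability proportional to $z^\ell$. Then
$\ell\ge d/2$ and
\begin{equation}\label{eq:top}
\Prob(\ell=d)\le z^w\le\exp(-V^{1/8}).
\end{equation}
Put $\phi=\Prob(L\ne0\mid\Obs)$. Averaged over the prior, the mean-squared error
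of any estimator is at least
\[
B:=\E\Var(L\mid\Obs)=\theta^2p^2\,\E[\phi(1-\phi)] .
\]

\noindent\emph{Step 1: The posterior probability of nonzero risk.}
Let $z'=z(1-2^{-d/2})=1-O(V^{-1/4})$. Apply \eqref{eq:shift}, shift the index of
summation, and discard the nonnegative term with index $d-w-1$. This gives
\[
\phi=\frac{\sum_{l=d-w}^dz^l(1-q^{\rho-l})\Lambda_l}{\sum_{l=d-w}^dz^l\Lambda_l}
\ge z'q^{-\nu}\,
\frac{\sum_{l=d-w}^{d-1}z^l\Lambda_l}{\sum_{l=d-w}^dz^l\Lambda_l}
=z'q^{-\nu}\big(1-\Prob(\ell=d\mid\Obs)\big).
\]
Multiply by $1-\phi$ and take expectations. Using \eqref{eq:success} and
$(1-\phi)q^{-\nu}\le1$, we get
\begin{equation}\label{eq:step1}
\E[\phi(1-\phi)]\ge z'\big(\E[q^{\rho-\ell-\nu}]-\Prob(\ell=d)\big).
\end{equation}

\noindent\emph{Step 2: A telescoping sum.}
Fix $\ell$ and $W$. Regard the active inputs as the first $N$ terms of an
infinite i.i.d.\ uniform sequence in $W$, independent of $N\sim\Bin(n,p)$. Let
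$\rho_j$ be the rank of its first $j$ terms, and let $\nu_j=j-\rho_j$. The next
term increases $\nu_j$ by one with conditional probability $q^{\rho_j-\ell}$,
and otherwise leaves it unchanged. Therefore
\[
\E q^{-\nu_j}-\E q^{-\nu_{j+1}}=\theta\,\E q^{\rho_j-\ell-\nu_j}.
\]
Sum over $\ell-w\le j<\ell+w$. We have $\E q^{-\nu_{\ell-w}}\ge1-q^{-w}$ by
\eqref{eq:independent}, and $\nu_{\ell+w}\ge w$ always. Hence
\[
\sum_{j=\ell-w}^{\ell+w-1}\E q^{\rho_j-\ell-\nu_j}\ge\frac{1-2q^{-w}}\theta .
\]
Every $j$ in this range satisfies $|j-d|\le2w$. By \eqref{eq:stirling} and
\eqref{eq:flat}, $\Prob(N=j)\ge(1-O(V^{-1/4}))/\sqrt{2\pi V}$. Averaging over
$N$, $W$ and $\ell$,
\[
\E[q^{\rho-\ell-\nu}]\ge\frac{1-O(V^{-1/4})}{\theta\sqrt{2\pi V}} .
\]

\noindent\emph{Step 3: Conclusion.}
Together with \eqref{eq:top} and \eqref{eq:step1}, this yields
\begin{equation}\label{eq:bayes}
B\ge\big(1-O(V^{-1/4})\big)M .
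\end{equation}
The supremum over $\D$ is at least the average over the prior.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:blocks}}\label{app:blocks}

\begin{proof}
Let $K=\lfloor d/j\rfloor$ and $a=j/(n+1)$. Fix a direct sum
$E_1\oplus\dots\oplus E_K\subseteq\F_q^d$ of $j$-dimensional subspaces.
Independently for each $i$, let $W_i$ be $E_i$ with probability $1/2$, and a
uniformly random hyperplane of $E_i$ otherwise. Choose $f$ uniformly. An input
comes from block $i$ with probability $a$, and is then uniform on $W_i$. With
the remaining probability it is zero. Include the block labels in $\Obs$, and
let $N_i$ count the inputs from block $i$.

\smallskip\noindent\emph{Step 1: One ambiguous block forces an error.}
The risk is $\theta a\sum_iF_i$, where $F_i$ indicates that $h-f$ does not
vanish on $W_i$. Given $\Obs$, the hypothesis $h$ is fixed and the pairs
$(W_i,f|_{E_i})$ are independent. Hence so are the $F_i$.

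Call block $i$ \emph{ambiguous} if $N_i=j-1$ and its inputs are linearly
independent. For such a block, the computation of Lemma~\ref{lem:posterior}
applies inside $E_i$ with $\rho=j-1$ and $\nu=0$. By \eqref{eq:shift}, the
posterior odds of $W_i=E_i$ are $(1-q^{-j})/(1-q^{-1})\in[1,2]$. By
\eqref{eq:success}, it follows that $\Prob(F_i=1\mid\Obs)\in[1/4,2/3]$.

Condition also on the other indicators and on the estimator's randomness. The
estimate is now fixed, while the risk takes two values at distance $\theta a$,
each with probability at least $1/4$. So with conditional probability at least
$1/4$, the error is at least $\theta a/2\ge j/(8n)$.

Let $Y=\#\{i:N_i=j-1\}$. By \eqref{eq:independent}, an ambiguous block exists
with probability at least $\Prob(Y>0)/4$. Under the prior, an error of at least
$j/(8n)$ therefore has probability at least $\Prob(Y>0)/16$. The same then holds
for some fixed $\D$.

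\smallskip\noindent\emph{Step 2: Bounding $\Prob(Y>0)$.}
Since $(n+1)a=j$, the value $j-1$ is a mode of $N_1$. By Chebyshev's inequality,
$\alpha:=\Prob(N_1=j-1)\ge c/\sqrt{1+\Var N_1}$. Moreover,
\[
\Var N_1\le\frac{j(n+1-j)}{n+1}\le\min\Big\{j,\ 1+\frac{j(n-j)}n\Big\}.
\]
Thus $\alpha\ge c/\sqrt j$, and $\alpha\ge c/\sqrt{1+V}$ when $j=d$. Since
$\Prob(Y>0)\ge\alpha$, this proves the last claim of the theorem, and also the
first claim when $K\le2$.

If $K\ge3$, then $j\le n/3$. Given $N_1=j-1$, the variable $N_2$ has the law
$\Bin(n+1-j,\,j/(n+1-j))$, with mean $j$ and variance at least $j/2$. By
\eqref{eq:stirling}, all its masses are at most $j^{-1/2}$. Hence
$\E Y^2\le K\alpha(1+K/\sqrt j)$ and
\[
\Prob(Y>0)\ge\frac{(\E Y)^2}{\E Y^2}\ge\frac{K\alpha}{1+K/\sqrt j}
\ge c\min\Big\{1,\frac K{\sqrt j}\Big\}.
\]
It remains to note that $K\ge d/(2j)$.
\end{proof}

\section{The Number of Folds}\label{app:folds}

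\subsection{Setup and Notation}

We compare $k$-fold CV with leave-one-out through
\[
G=C^{(k)}-C^{(n)}=\frac1n\sum_{i=1}^nJ_i .
\]
Here $J_i$ indicates that $x_i$ lies in the span of the other $n-1$ inputs but
not in $\spn T_i$. If $m=1$, then $G=0$ and $\lambda=0$. We write $\|\cdot\|$
for the $L^2$ norm.

\subsection{Technical Lemmas}

\begin{lemma}[A Bound for All $k$]\label{lem:crude}
For every $k$ and $\D$, $\MSE^{(k)}=O(p^2)$.
\end{lemma}

\begin{proof}
Fix $i\ne j$. Let $T_i'$ and $T_j'$ be $T_i$ and $T_j$ with the indices $i,j$
removed. Each has at least $n-m-1$ points. Given the other $n-2$ inputs, the
probability that $C^{(k)}$ counts both $i$ and $j$ is at most $R(T_i')R(T_j')$.
By the Cauchy--Schwarz inequality,
\[
\E\big[(C^{(k)})^2\big]\le\frac{r_{n-m}}n+s_{n-m-1}.
\]
In \eqref{eq:reduction}, use $(C^{(k)}-R_n)^2\le(C^{(k)})^2+R_n^2$ and
$\beta_{t+1}\le s_t$. Since $n-m\ge n/2$, every resulting term is $O(p^2)$ by
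Lemma~\ref{lem:curve}(A).
\end{proof}

\begin{lemma}[Upper Bound on the Difference]\label{lem:Gupper}
For $m\ge2$ and every $\D$,
\[
\|G\|^2\le\frac{r_{n-m}-r_{n-1}}n+(s_{n-m-1}-s_{n-2})+\lambda\beta_{n-1}.
\]
\end{lemma}

\begin{proof}
The diagonal of $n^{-2}\sum_{i,j}\E[J_iJ_j]$ gives the first term. Fix $i\ne j$,
let $X'$ be the other $n-2$ inputs, and define $T_i',T_j'\subseteq X'$ as in the
previous proof. Let $P$ be the event that $x_i,x_j$ are parallel over $X'$. By
\eqref{eq:parallel}, $\Prob(P)=\beta_{n-1}$.

\smallskip\noindent\emph{Outside $P$.}
Here $J_i=1$ implies $x_i\in\spn X'\setminus\spn T_i'$, and similarly for $j$.
Given $X'$, these two events are independent, with probabilities
$R(T_i')-R(X')$ and $R(T_j')-R(X')$. Apply the Cauchy--Schwarz inequality and
use $(y-y')^2\le y^2-y'^2$ for $y\ge y'\ge0$. This gives
\[
\E[J_iJ_j\mathbf 1_{P^c}]\le s_{n-m-1}-s_{n-2}.
\]

\noindent\emph{On $P$.}
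For the $n(m-1)$ ordered pairs within a fold, we use the bound $\beta_{n-1}$.
Now suppose that $i$ and $j$ are in different folds. By exchangeability, we may
take the other $m-1$ indices in the fold of $i$ to be a uniformly random subset
of the indices of $X'$, drawn after the sample. On $P$, the vector $x_i$ is a
linear combination of $x_j$ and at most $d-1$ points of $X'$. Fix such a
representation. For $J_i=1$, one of those $d-1$ points must fall into the fold
of $i$. Hence
\[
\E[J_iJ_j\mathbf 1_P]\le\E[J_i\mathbf 1_P]
\le\beta_{n-1}\frac{(m-1)(d-1)}{n-2}.
\]
There are $n(n-m)\le n(n-2)$ such ordered pairs. In total, the contribution of
$P$ to $\|G\|^2$ is at most
$\beta_{n-1}[(m-1)+(m-1)(d-1)]/n=\lambda\beta_{n-1}$.
\end{proof}

\begin{lemma}[Lower Bound on the Difference]\label{lem:Glower}
Let $V\ge V_0$, and draw $\D$ from the prior of Appendix~\ref{app:lower}. Then
\[
\|G\|^2\ge cM\min\{\lambda^2,\lambda,\sqrt V\}.
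\]
\end{lemma}

\begin{proof}
We may assume $m\ge2$. Fix $\ell$, and let $\tilde r_j$ be the value of $r_j$
for the uniform distribution on $W$. By \eqref{eq:independent}, $\ell-1$ uniform
vectors span a hyperplane of $W$ with probability at least $1/4$. Any two
vectors of $W$ outside that hyperplane are parallel over it. So
\eqref{eq:parallel} gives
\begin{equation}\label{eq:drop}
\tilde r_{\ell-1}-\tilde r_\ell\ge\theta^2/4\ge1/16 .
\end{equation}

Let $t^*=\min\{\lfloor\lambda/4\rfloor+1,\lfloor\sqrt V/2\rfloor\}$, and
condition on $N=\ell+t$ with $1\le t\le t^*$. Given that a particular index is
active, the number $H$ of other active indices in its fold is hypergeometric,
with
\[
\Var H\le\E H,\qquad \E H=\frac{(N-1)(m-1)}{n-1}\ge\frac\lambda2 .
\]
The Paley--Zygmund inequality gives
\[
\Prob(H\ge t)\ge\Prob\big(H>\tfrac12\E H\big)\ge\frac{\E H}{4(1+\E H)}
\ge\frac{\min\{1,\lambda\}}{12}.
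\]
On the event $H\ge t$ we have $N-1-H\le\ell-1$, while $N-1\ge\ell$. Inactive
points do not contribute to $G$. By monotonicity of $\tilde r_j$ and
\eqref{eq:drop},
\[
\E[G\mid\ell,N]=\frac Nn\,\E[\tilde r_{N-1-H}-\tilde r_{N-1}]
\ge c\,p\min\{1,\lambda\}.
\]
Each of these $t^*$ values of $N$ is within $\sqrt V/2$ of $d$, and so has
probability at least $c/\sqrt V$ by Lemma~\ref{lem:bin}. By Jensen's inequality,
\[
\|G\|^2\ge\frac{c\,p^2}{\sqrt V}\;t^*\min\{1,\lambda\}^2
\ge cM\min\{\lambda^2,\lambda,\sqrt V\}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:folds}}

\begin{proof}
\emph{Step 1: The upper bound in (B).}
If $\lambda>\sqrt V$, use Lemma~\ref{lem:crude} and $p^2=O(M\sqrt V)$. If $m=1$,
use Theorem~\ref{thm:loo}. In the remaining case,
$mp=\lambda+p\le\sqrt V+1\le V/2$, so $m\le(n-d)/2$. For $n-m\le t\le n$ we then
have $t>d$, $p_t\le2p$ and $V_t\ge V/2$. Lemma~\ref{lem:curve}(B) gives
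$\beta_t=O(M)$ and $\gamma_t=O(pM)$ in this range.

Both differences in Lemma~\ref{lem:Gupper} are sums of $m-1$ such increments.
Since $1/n\le p$, we obtain $\|G\|^2=O(\lambda M)$. Comparing
\eqref{eq:reduction} for $k$ folds and for $n$ folds,
\[
\MSE^{(k)}\le\MSE^{(n)}+2\sqrt{\MSE^{(n)}}\,\|G\|+\|G\|^2
+\frac{r_{n-m}-r_{n-1}+(m-1)\beta_{n-m+1}}n .
\]
The last term is also $O(\lambda M)$. The upper bound now follows from
Theorem~\ref{thm:loo}.

\smallskip\noindent\emph{Step 2: The lower bound in (B).}
Work under the prior of Appendix~\ref{app:lower} with $\A=\Alin$, and let
$L^*=\E[L\mid\Obs]$. The runs on the folds use independent randomness, and
averaging over it replaces $\widehat L^{(k)}$ by $\theta C^{(k)}$. By Jensen's
inequality and orthogonality,
\begin{equation}\label{eq:pythagoras}
\sup_\D\MSE^{(k)}\ge\|\theta C^{(k)}-L\|^2=B+\|\theta C^{(k)}-L^*\|^2 .
\end{equation}
Taking $k=n$ and using Theorem~\ref{thm:loo} and \eqref{eq:bayes}, we find
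$\|\theta C^{(n)}-L^*\|^2=O(V^{-1/4})M$. For general $k$,
\[
\|\theta C^{(k)}-L^*\|^2\ge\tfrac12\theta^2\|G\|^2-\|\theta C^{(n)}-L^*\|^2 .
\]
Substitute this into \eqref{eq:pythagoras}, and apply \eqref{eq:bayes} and
Lemma~\ref{lem:Glower}. This proves the lower bound. The final statement of (B)
follows because $\Rstar\sim M$.

\smallskip\noindent\emph{Step 3: Part (A).}
Since $d/k=\lambda+p$, we have $1+\lambda\le1+d/k\le2(1+\lambda)$. If $V$
exceeds a sufficiently large absolute constant, part (B) and
Lemma~\ref{lem:crude} give
\[
\sup_\D\MSE^{(k)}=\Theta\big(M\min\{1+\lambda,\sqrt V\}\big),
\]
which is the claim. For smaller $V$, the claim reads
$\sup_\D\MSE^{(k)}=\Theta(p^2)$. This follows from Lemma~\ref{lem:crude} and
Theorem~\ref{thm:blocks} with $j=d$.
\end{proof}

\end{document}
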